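# A SHORT PROOF OF THE DISTRIBUTION FORMULA FOR LINEAR FUNCTIONALS OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

Let $P$ be a Dirichlet process on the real line with finite nonnull parameter $\alpha$, and let $Z$ be a real measurable function with $\int \ln(1+|Z|)\,d\alpha<\infty$. We give a short proof of the formula $\Pr\{\int Z\,dP\le x\}=\Pr\{T^x\le 0\}$, in which $T^x$ has an explicit characteristic function. Hannum, Hollander and Langberg (1981) obtained the formula for $\alpha$-integrable $Z$. The proof uses only the definition of $P$, the characteristic function and positivity of a gamma variable, and standard limit theorems. It also shows that $\int|Z|\,dP$ is almost surely finite.

*AMS subject classifications.* Primary 60G57; secondary 60E10.

*Key words and phrases.* Dirichlet process, random mean, continuity theorem.

## 1. Introduction and summary

Let $\alpha$ be a finite nonnull measure on the Borel sets of the real line $R$, let $P$ be Ferguson's (1973) Dirichlet process with parameter $\alpha$, and let $Z$ be a real measurable function. The main theorem of Hannum, Hollander and Langberg (1981, Theorem 2.5) assumes $\int|Z|\,d\alpha<\infty$ and has two parts. If $Z$ equals a constant $\alpha$-almost everywhere, then $\int Z\,dP$ equals that constant almost surely (a.s.). Otherwise, for every real $x$,

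$$\Pr\Big\{\int Z\,dP\le x\Big\}=\Pr\{T^x\le 0\},\tag{1.1}$$

where $T^x$ is a random variable (rv) with characteristic function (cf)

$$E\exp\{itT^x\}=\exp\Big\{-\int\ln[1-it(Z-x)]\,d\alpha\Big\}.\tag{1.2}$$

Their proof establishes (1.1) for step functions and then takes limits of the probabilities. For that step they must show that $T^x$ has no atom at zero, which takes three lemmas and excludes the constant case.

Two shorter routes are known, and each rests on a further result. The first writes $P=G/G(R)$ for a gamma random measure $G$ (Ferguson, 1973) and takes $T^x=\int(Z-x)\,dG$. Regazzini, Lijoi and Prünster (2003) develop this method for general normalized random measures. It requires the construction of $G$ and the law of integrals with respect to $G$.

The second multiplies $\int Z\,dP-x$ by an independent gamma rv. Formula (1.2) then becomes the identity of Cifarelli and Regazzini (1990); see Lijoi and Regazzini (2004, Theorem 1 and Proposition 1). The latter authors prove that identity from Lauricella's hypergeometric integrals, analytic continuation and a passage to the limit. Nakano, Trinh and Trinh (2026, Section 2) pass to the limit after quoting its finite-dimensional case and the finiteness of $\int|Z|\,dP$. Tsilevich, Vershik and Yor (2000) use the gamma process and the independence of $G/G(R)$ and $G(R)$. An argument of Hjort and Ongaro, described in Hjort (2003, Section 3.1), writes an approximating mean as a ratio of gamma sums and uses the independence of the ratio and its denominator.

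The observation of this note is that none of these further results is needed. For a step function, $\int Z\,dP$ is *by definition* distributed as a ratio whose numerator and denominator have an explicit joint cf. We pass to the limit in this pair, and compare the ratio with $x$ only afterwards. Atoms then play no role, and the denominator need only be positive. No random measure is constructed, and no beta-gamma independence or Dirichlet integral is used. In summary:

(i) Theorem 2.1 gives both parts of the theorem of Hannum, Hollander and Langberg, together with the existence of $T^x$, under the weaker assumption

$$\int\ln(1+|Z|)\,d\alpha<\infty.\tag{1.3}$$

(ii) The same proof shows that (1.3) implies $\int|Z|\,dP<\infty$ a.s. Feigin and Tweedie (1989) showed that the two conditions are equivalent, so (1.3) cannot be relaxed. We do not use their result.

(iii) Corollary 2.3 recovers, under (1.3), the symmetry of $\int Z\,dP$ when $Z$ is symmetrically distributed under $\alpha$.

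These statements are known, and our contribution is the proof. Its closest predecessors are the original argument, from which we keep the step functions and the dominated convergence of cf's, and the ratio argument of Hjort and Ongaro. The device of obtaining finiteness by first taking the limit for $|Z|$ appears in Lijoi and Regazzini (2004, Theorem 1).

## 2. The distribution of $\int Z\,dP$

We write $=_d$ for equality in distribution, $\to_d$ for convergence in distribution, and $\ln$ for the principal logarithm. A gamma rv with shape $c\ge0$ and scale 1 has cf $(1-it)^{-c}=\exp\{-c\ln(1-it)\}$. It is a.s. positive if $c>0$, and is zero if $c=0$.

Ferguson's definition is as follows. A random probability measure $P$ is a Dirichlet process with parameter $\alpha$ if, for every measurable partition $A_1,\dots,A_m$ of $R$,

$$(P(A_1),\dots,P(A_m))=_d\frac{(W_1,\dots,W_m)}{W_1+\dots+W_m},\tag{2.1}$$

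where the $W_j$ are independent gamma rv's with shapes $\alpha(A_j)$ and scale 1.

Besides monotone and dominated convergence, we use two textbook facts about random vectors (Kallenberg, 2002, Chapters 4 and 5).

*Continuity theorem.* If the cf's of $X_k$ converge pointwise to a function continuous at the origin, then that function is the cf of some $X$, and $X_k\to_d X$.

*Mapping theorem.* If $X_k\to_d X$ and the measurable function $h$ is a.s. continuous at $X$, then $h(X_k)\to_d h(X)$.

**THEOREM 2.1.** *Let $P$ be a Dirichlet process with finite nonnull parameter $\alpha$, and let $Z$ be a real measurable function satisfying* (1.3). *Then $\int|Z|\,dP<\infty$ a.s., and the following hold.*

(i) *If $\alpha\{Z\ne c\}=0$ for a real number $c$, then $\int Z\,dP=c$ a.s.*

(ii) *For every real $x$ there is a rv $T^x$ with cf* (1.2), *and it satisfies* (1.1).

PROOF. Part (i) holds because (2.1) gives $P\{Z\neq c\}=0$ a.s.

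For the rest, choose simple measurable functions $Z_k\to Z$ pointwise with $|Z_k|\uparrow|Z|$. For each $k$, let $A_1,\dots,A_m$ be a measurable partition with $Z_k=z_j$ on $A_j$. Take $W_j$ as in (2.1), and put $U_k=\sum_j z_jW_j$ and $S_k=\sum_jW_j$. Then $\int Z_k\,dP=_dU_k/S_k$, and

$$E\exp\{itU_k+isS_k\}=\prod_j[1-i(tz_j+s)]^{-\alpha(A_j)}=\exp\Big\{-\int\ln[1-i(tZ_k+s)]\,d\alpha\Big\}.$$

For $|t|,|s|\le r$, the modulus of the last integrand is at most $\ln(1+r)+\ln(1+|Z|)+\pi/2$, which is $\alpha$-integrable. By dominated convergence, these cf's tend to

$$\psi(t,s)=\exp\Big\{-\int\ln[1-i(tZ+s)]\,d\alpha\Big\},\tag{2.2}$$

and $\psi$ is continuous. Hence $(U_k,S_k)\to_d(U,S)$, a pair with cf $\psi$. Since $\psi(0,s)=(1-is)^{-\alpha(R)}$, the rv $S$ is gamma with positive shape, so $S>0$ a.s. The mapping theorem gives

$$\int Z_k\,dP=_d U_k/S_k\to_d U/S.\tag{2.3}$$

Applied to $|Z|$ and $|Z_k|$, (2.3) shows that the rv's $\int|Z_k|\,dP$ converge in distribution to a finite rv. They increase to $\int|Z|\,dP$, which is therefore a.s. finite. Dominated convergence now gives $\int Z_k\,dP\to\int Z\,dP$ a.s., and so

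$$\int Z\,dP=_dU/S.\tag{2.4}$$

Put $T^x=U-xS$. Its cf is $\psi(t,-tx)$, which is (1.2). Because $S>0$ a.s.,

$$\Pr\Big\{\int Z\,dP\le x\Big\}=\Pr\{U/S\le x\}=\Pr\{T^x\le0\}.\qquad\square$$

**REMARK 2.2.** Hannum, Hollander and Langberg (1981, Theorem 2.3) introduce $T^x$ as the limit in law of rv's $T_k^x$. These are the rv's $U_k-xS_k$ formed from particular step functions, which satisfy $Z_k\to Z$ and $|Z_k|\le1+|Z|$. Our proof that $(U_k,S_k)\to_d(U,S)$ applies to those step functions, with $\ln(2+|Z|)$ in place of $\ln(1+|Z|)$ in the bound. Thus $T_k^x\to_dT^x$ also follows under (1.3).

Finally, (2.4) gives the symmetry result of the same paper (Corollary 2.6 there).

**COROLLARY 2.3.** *Under the assumptions of Theorem 2.1, suppose that $Z$ and $-Z$ have the same distribution under $\alpha$, as happens when $Z$ is odd and $\alpha$ is symmetric about zero. Then $\int Z\,dP=_d-\int Z\,dP$.*

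PROOF. By (2.2), $\psi(-t,s)=\psi(t,s)$, so $(-U,S)=_d(U,S)$. Now apply (2.4). $\square$
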